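\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eb}{\epsilon_\bullet}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\topt}{\theta^{\mathsf{opt}}}
\newcommand{\barf}{\bar f}
\newcommand{\tr}{^{\intercal}}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ }

\title{Which Exploration Gains Stabilize\\ Single Observation Gradient Free Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The single observation form of simultaneous perturbation stochastic approximation (1SPSA) can diverge when its exploration gain is constant. Lauand and Meyn showed that a gain growing linearly with the parameter restores stability, provided its slope lies below a threshold that may depend on the unknown objective. We ask which gains are stabilizing for \emph{every} objective, and answer the question for monotone radial gains between constant and linear. In dimension $d\ge2$, with step-size $n^{-\rho}$, $1/2<\rho<1$, and either i.i.d.\ or zig-zag exploration, a gain of size $\|\theta\|/h(\|\theta\|)$ has this property if and only if $h(r)\to\infty$ and $\liminf h(r)/(\log r)^\rho=0$. Every linear gain fails, almost surely and from every initial condition, on some smooth strongly convex objective. Division by $\sqrt{\log\|\theta\|}$ repairs it. We also determine the order of the largest safe slope for a linear gain at condition number $\kappa$. It is $\kappa^{-1/2}$ for elliptical probes, and $\kappa^{-1}$ for all other symmetric probes, including the usual Bernoulli choice.
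\end{abstract}

\tableofcontents

\section{Introduction}

Let $\Gamma\colon\R^d\to\R$ be an objective whose values can be observed, but whose gradient cannot. Spall's single observation algorithm \cite{spa97} searches for a minimizer $\topt$ by means of the recursion
\begin{equation}
\text{1SPSA:}\qquad \theta_{n+1}=\theta_n+\alpha_{n+1}f(\theta_n,\xi_{n+1}),
\qquad
f(\theta,\xi)=-\frac{\xi}{\epsilon(\theta)}\,\Gamma\bigl(\theta+\epsilon(\theta)\xi\bigr).
\label{e:spsa}
\end{equation}
The designer selects the step-sizes $\alpha_n$, the probes $\xi_n$, and the exploration gain $\epsilon>0$. Observations are taken to be exact.

Lauand and Meyn \cite{LM25} observed that a constant gain can make the estimates diverge. They proposed gains that grow with the parameter, of which the basic example is the \emph{linear gain}
\begin{equation}
\epsilon(\theta)=\eb\jb\theta,\qquad \jb\theta:=\sqrt{1+\|\theta\|^2}.
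\label{e:linear}
\end{equation}
Their extended treatment \cite{LM26} establishes stability when $\eb$ is below a threshold that is allowed to depend on $\Gamma$. A user of a gradient free method will rarely know enough about $\Gamma$ to compute such a threshold. This suggests the question studied here:
\begin{quote}
\emph{Is there one gain that stabilizes 1SPSA for every objective? If so, which gains do?}
\end{quote}
To interpolate between the two designs compared in \cite{LM25}, write
\begin{equation}
\epsilon(\theta)=\frac{\jb\theta}{h(\jb\theta)},
\qquad\text{with $h(r)$ and $r/h(r)$ positive and nondecreasing on $[1,\infty)$.}
\label{e:gain}
\end{equation}
The extreme cases are the constant gain, $h(r)=r/\eb$, and the linear gain, $h(r)=1/\eb$.

\smallbreak\noindent\textit{Two sources of instability.}
If $\nabla\Gamma$ is Lipschitz, then
\begin{equation}
f(\theta,\xi)=-\frac{\Gamma(\theta)}{\epsilon(\theta)}\,\xi-\xi\xi\tr\nabla\Gamma(\theta)+O(\epsilon(\theta)).
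\label{e:taylor}
\end{equation}
For an objective of quadratic growth, the three terms have sizes $h$, $1$ and $1/h$ relative to $\|\theta\|$. The first has mean zero, but it can throw the estimates outward when $h$ is large. The third need not have mean zero, and it can overpower the gradient unless $h$ is large. The problem is to find out how much room lies between these two failures.

\head{Approach to analysis:}
Denote $\barf(\theta)=\E[f(\theta,\xi_n)]$. The second failure is a property of the mean flow $\frac{d}{dt}\vartheta_t=\barf(\vartheta_t)$, and we exhibit it by constructing strongly convex objectives for which this flow has no bounded solution. The first cannot be seen in the mean flow. While $h\approx H$, the leading term in \eqref{e:taylor} multiplies $\|\theta_n\|$ by a large factor at a typical step, until $n^{-\rho}H$ falls to order one. This takes about $H^{1/\rho}$ iterations, and we show that the total amplification is at most $\exp(CH^{1/\rho})$ with high probability. The sphere of radius $r$ therefore acts as a barrier when $h(r)^{1/\rho}\ll\log r$.

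\head{Contributions:}
The results hold for $d\ge2$, and for both i.i.d.\ and zig-zag exploration, under the assumptions of Section~\ref{s:prelim}.
\begin{itemize}
\item A gain of the form \eqref{e:gain} is stabilizing for every objective if and only if
\begin{equation}
\lim_{r\to\infty}h(r)=\infty
\qquad\text{and}\qquad
\liminf_{r\to\infty}\frac{h(r)}{(\log r)^{\rho}}=0
\label{e:window}
\end{equation}
(Prop.~\ref{t:window}). This excludes every power law $\eb\jb\theta^{q}$ with $0\le q\le1$. It includes
\begin{equation}
\epsilon(\theta)=\frac{\eb\jb\theta}{\sqrt{1+\log\jb\theta}}
\label{e:loggain}
\end{equation}
for every $\eb>0$ and every $\rho\in(1/2,1)$. The convergence and bias guarantees of \cite{LM25} remain valid for this gain (Prop.~\ref{t:conv}).

\item If the linear gain is used on objectives with condition number $\kappa$, the largest safe slope $\eb$ has order $\kappa^{-1/2}$ when the law of the probes is elliptical, and order $\kappa^{-1}$ otherwise (Prop.~\ref{t:slope}). No intermediate exponent occurs.

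\item A conservative slope is expensive. Even for $\Gamma(\theta)=\|\theta\|^2$, the estimates overshoot to $\exp(\Theta(\eb^{-1/\rho}))$ before they return (Prop.~\ref{t:peak}).
\end{itemize}

\head{Commentary:}
The linear gain was designed to make $f$ globally Lipschitz. Condition \eqref{e:window} shows that this property has to be given up if one gain of the form \eqref{e:gain} is to serve for all objectives, since $h\to\infty$ makes $f$ superlinear.

The ultimate bound in \cite[Prop.~2.1]{LM25} is stated with no restriction on $\eb$. In that generality it is false, for both of the gains proposed there; see Prop.~\ref{t:wedge} and the remark following it. The restriction imposed in \cite[Thm.~1]{LM26} is thus necessary, and so is its dependence on the objective.

Zig-zag exploration greatly reduces the asymptotic covariance \cite{LM25}, yet it changes neither \eqref{e:window} nor the exponent of the overshoot. The feature of the exploration that does affect the order of the safe slope is the shape of its marginal law.

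\head{Literature Review:}
SPSA \cite{spa92,spa97} descends from the method of Kiefer and Wolfowitz \cite{KW52}. State-dependent gains originate in work on extremum seeking \cite{LM23}. The closest results are those of \cite{LM26}. It proves divergence for $\Gamma(\theta)=\theta^2$ with $\pm1$ probes and a gain that does not depend on the state. It also proves stability for gains of linear growth and sufficiently small slope, allowing Markovian probes and any $\rho\in(0,1)$. Gains of intermediate growth are covered by neither result, nor by the Lipschitz theory of \cite{BM00,BCDKM25}. Stability can also be enforced by altering the recursion, for example through adapted step-sizes \cite{kam10} or expanding projections \cite{AV11}. Such modifications, and gains that vary with time, lie outside our classification.

Several ingredients have precedents. Divergence of Euler schemes with superlinear coefficients is the subject of \cite{HJK11}, and logarithmic relaxations of linear growth are known for diffusions \cite{FZ05}. Exponentially large transient terms appear in the upper bounds of \cite{BM11}, and worst-case growth estimates are used to obtain concentration in \cite{AMZ26}. The smoothing identity for spherical probes is standard \cite{FKM05}. The characterization of elliptical laws used in Prop.~\ref{t:valley} is essentially that of Eaton \cite{eat86}. The outward drift in Prop.~\ref{t:wedge} is related to the known preference of zeroth-order methods for flat regions \cite{flat25}.

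\section{Main Results}

\subsection{Preliminaries}
\label{s:prelim}

\head{Assumptions:}
The dimension is $d\ge2$. Assumptions (A1) and (A3) are in force throughout.

\head{(A1)} $\alpha_n=\min\{\alpha_0,n^{-\rho}\}$ for $n\ge1$, where $\alpha_0>0$ and $1/2<\rho<1$. The initial condition $\theta_0$ is deterministic.

\head{(A2)} $\Gamma$ is bounded below, its gradient is Lipschitz with some constant $L$, and for some $\delta>0$ we have $\|\nabla\Gamma(\theta)\|\ge\delta\|\theta\|$ whenever $\|\theta\|\ge1/\delta$.

\head{(A3)} The random vectors $\{W_n:n\ge0\}$ are i.i.d.\ and bounded, with positive definite covariance. The probes take one of two forms:
\[
\textbf{i.i.d.:}\ \ \xi_n=W_n,\ \text{with $W_n$ symmetric};
\qquad
\textbf{zig-zag:}\ \ \xi_n=\varsigma(W_n-W_{n-1}),\ \ \varsigma>0 .
\]
Moreover, either $W_n$ has finite support, or there are $C,\beta>0$ such that $\Prob\{\|W_n-z\|\le t\}\le Ct^\beta$ for all $z\in\R^d$ and $t>0$.

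\smallbreak
Symmetry replaces the vanishing third moments assumed in \cite{LM25}. The last condition in (A3) is used only in Lemma~\ref{t:growth}. It holds for Bernoulli vectors, and for the uniform law on a cube, a ball or a sphere.

\head{Notation:}
We write $\xi$ for a random vector with the law of $\xi_n$, which is symmetric in both cases. Its covariance is $\Sigma$, the least eigenvalue of $\Sigma$ is $\lambda>0$, and $m_3=\E\|\xi\|^3$. The probes are \emph{elliptical} if the law of $\Sigma^{-1/2}\xi$ is invariant under orthogonal maps.

For $\kappa\ge1$, the class $\cG_\kappa$ consists of the $C^\infty$ objectives with Lipschitz Hessian that satisfy $\mu I\le\nabla^2\Gamma\le\kappa\mu I$ for some $\mu>0$. These satisfy (A2), as well as the assumptions on the objective made in \cite{LM25}.

A gain \emph{stabilizes} $\Gamma$ if there is a constant $b$ such that $\limsup_n\|\theta_n\|\le b$ a.s., for every $\theta_0$. It \emph{destabilizes} $\Gamma$ if $\sup_n\|\theta_n\|=\infty$ a.s., for every $\theta_0$.

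\subsection{Design Guidelines for the Exploration Gain}

Proofs of the four propositions below may be found in Section~\ref{s:proofs}.

\head{Stability with no knowledge of the objective}

\begin{proposition}
\label{t:window}
For a gain of the form \eqref{e:gain}, the following are equivalent:
\begin{itemize}
\item[\rm(a)] The gain stabilizes every objective satisfying {\rm(A2)}.
\item[\rm(b)] The estimates are a.s.\ bounded for every $\Gamma\in\bigcup_\kappa\cG_\kappa$ and every $\theta_0$.
\item[\rm(c)] Condition \eqref{e:window} holds.
\end{itemize}
When \eqref{e:window} fails, one of the following applies.
\begin{itemize}
\item[\rm(i)] If $h$ is bounded, the gain destabilizes some $\Gamma\in\bigcup_\kappa\cG_\kappa$.
\item[\rm(ii)] If $\liminf_r h(r)/(\log r)^\rho>0$ and $\Gamma(\theta)=K\|\theta\|^2$ with $K$ sufficiently large, then $\Prob\{\|\theta_n\|\to\infty\}\to1$ as $\|\theta_0\|\to\infty$. If the limit inferior is infinite, this holds for every $K>0$.
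\end{itemize}
\end{proposition}

With the gain \eqref{e:loggain}, the value of $\eb$ can therefore be chosen with no concern for boundedness. A small value gives convergence, as it does for the linear gain.

\begin{proposition}
\label{t:conv}
Suppose that {\rm(A2)} holds and that the gain is \eqref{e:loggain}.
\begin{itemize}
\item[\rm(i)] For every $\eb>0$ the gain stabilizes $\Gamma$, and $\E[\sup_n\|\theta_n\|^q]<\infty$ for every $q\ge1$ and $\theta_0$.
\item[\rm(ii)] Suppose also that $\Gamma$ has a Lipschitz Hessian, that $\topt$ is its only stationary point, and that $\nabla^2\Gamma(\topt)>0$. Then for all small $\eb$ there is $\theta^*=\topt+O(\eb^2)$ such that $\theta_n\to\theta^*$ a.s.\ and in $L_q$, for every $q\ge1$ and $\theta_0$.
\end{itemize}
\end{proposition}

\head{Choosing the slope of a linear gain}
A linear gain remains an option when the condition number is known.

\begin{proposition}
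\label{t:slope}
Let $\nu=1/2$ if the probes are elliptical, and $\nu=1$ otherwise. There are positive constants $c,C,\kappa_0$, depending only on the law of $\xi$, such that the following hold for the gain \eqref{e:linear} and all $\kappa\ge\kappa_0$.
\begin{itemize}
\item[\rm(i)] If $\eb\le c\kappa^{-\nu}$, the gain stabilizes every $\Gamma\in\cG_\kappa$.
\item[\rm(ii)] If $\eb\ge C\kappa^{-\nu}$, the gain destabilizes some $\Gamma\in\cG_\kappa$.
\end{itemize}
\end{proposition}

If $W_n$ is uniform on a sphere centered at the origin, then $\nu=1/2$ for both forms of exploration. If $W_n$ has independent entries, as is customary in SPSA, then the convex hull of the support of $\xi$ is a box, and so $\nu=1$.

The last result measures the cost of a small slope.

\begin{proposition}
\label{t:peak}
Let $\Gamma(\theta)=\|\theta\|^2$, with the gain \eqref{e:linear}. There are positive constants $c,C,p$ such that, whenever $\|\theta_0\|>1$,
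\[
\liminf_{\eb\downarrow0}\ \Prob\Bigl\{c\,\eb^{-1/\rho}\le\log\sup_n\|\theta_n\|\le C\,\eb^{-1/\rho}\Bigr\}\ \ge\ 1-\|\theta_0\|^{-p/2}.
\]
\end{proposition}

\section{An Example}

The failure of the linear gain can be seen by hand. Take $d=2$, $\theta=(x,y)$, i.i.d.\ probes uniform on $\{-1,1\}^2$, and
\[
\Gamma(x,y)=(y-\eta x)_+^2+(-y-\eta x)_+^2+\tfrac12\mu(x^2+y^2),\qquad 0<\eta\le\tfrac12,\quad\mu>0 .
\]
This objective is strongly convex, has a Lipschitz gradient, and is minimized at the origin. Its first two terms vanish on the wedge $|y|\le\eta x$.

Consider a point $(x,0)$ with $x>0$, and write $\epsilon=\epsilon(\theta)$. If $\eta(x+\epsilon)\le\epsilon$, then none of the four points $(x\pm\epsilon,\pm\epsilon)$ is interior to the wedge. Averaging over them gives
\[
\barf(x,0)=\bigl(2\eta(\epsilon-\eta x)-\mu x,\ 0\bigr).
\]
For the linear gain with $\eb\le1$, choose $\eta=\eb/2$ and $\mu=\eb^2/4$. The formula then applies for every $x>0$, and its first entry is at least $\eb^2x/4$. The probes detect that the wedge widens away from the origin, and the mean flow follows it to infinity.

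For the gain \eqref{e:loggain} we have $\epsilon=o(x)$. All four points lie in the wedge once $x$ is large, and then $\barf(x,0)=(-\mu x,0)$, whatever the values of $\eta$ and $\mu$.

\section{Conclusions}

The gains that stabilize 1SPSA for every objective are characterized by \eqref{e:window}, which excludes both the constant and the linear gain. When a linear gain is used, elliptical probes improve the safe slope from order $1/\kappa$ to order $1/\sqrt\kappa$. We have not treated $\rho\le1/2$. The second-order terms in the proof of Prop.~\ref{t:tail} are then not summable, and we do not know whether i.i.d.\ and zig-zag exploration still share one criterion.

\appendix
\section{Technical Proofs}

Constants $c,C>0$ may change from line to line. Let $\cF_n=\sigma(W_0,\dots,W_n)$. For a function $\phi$ on $\R^d$, its derivative along the mean flow is denoted $\dot\phi=\nabla\phi\tr\barf$.

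\subsection{Local Lipschitz bounds}

\begin{lemma}
\label{t:basic}
Under {\rm(A2)} and \eqref{e:gain}, the following hold.
\begin{itemize}
\item[\rm(i)] $1+\Gamma(\theta)-\inf\Gamma\ge c\jb\theta^2$.
\item[\rm(ii)] $\dot\Gamma<0$ outside the set $S=\{\theta:\lambda\|\nabla\Gamma(\theta)\|\le\frac12Lm_3\,\epsilon(\theta)\}$.
\item[\rm(iii)] For $\xi$ in the support of the probes, $f(\cdot,\xi)$ is locally Lipschitz, with
\[
\|f(\theta,\xi)\|\le C_1h(\jb\theta)\jb\theta,\qquad
\|\partial_\theta f(\theta,\xi)\|\le C_1h(\jb\theta)\quad\text{a.e.}
\]
The constant $C_1$ depends on the gain only through an upper bound on $\epsilon(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\|\theta\|\ge2/\delta$, and let $z$ minimize $\Gamma(z)+\frac14\delta\|\theta\|\,\|z-\theta\|$. Then $\|\nabla\Gamma(z)\|\le\frac14\delta\|\theta\|$, so (A2) forces $\|z\|<\frac12\|\theta\|$. Comparison with the value at $\theta$ gives $\Gamma(\theta)\ge\Gamma(z)+\frac18\delta\|\theta\|^2$.

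(ii) The remainder in \eqref{e:taylor} has norm at most $\frac12L\epsilon\|\xi\|^3$. Hence $\|\barf+\Sigma\nabla\Gamma\|\le\frac12Lm_3\epsilon$, and $\dot\Gamma\le-\|\nabla\Gamma\|(\lambda\|\nabla\Gamma\|-\frac12Lm_3\epsilon)$.

(iii) The function $g(r)=r/h(r)$ satisfies $g(r)\le g(r')\le g(r)r'/r$ for $r\le r'$. Thus $\epsilon$ is locally Lipschitz, and $\|\nabla\epsilon(\theta)\|\le\epsilon(\theta)/\jb\theta\le\epsilon(0)$ a.e. At the point $\theta+\epsilon(\theta)\xi$ we therefore have $|\Gamma|\le C\jb\theta^2$ and $\|\nabla\Gamma\|\le C\jb\theta$. Both bounds now follow from the definition of $f$ and the product rule.
\end{proof}

\subsection{Bounded sample paths}

In this subsection (A2) holds, and $\epsilon$ is any positive, locally Lipschitz function. Let $\phi$ have a locally Lipschitz gradient, and put $F(\theta,\xi)=\nabla\phi(\theta)\tr[f(\theta,\xi)-\barf(\theta)]$. For $n\ge1$,
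\begin{equation}
\phi(\theta_{n+1})-\phi(\theta_n)=\alpha_{n+1}\dot\phi(\theta_n)+D_{n+1}+R_{n+1},
\label{e:decomp}
\end{equation}
in which $D_{n+1}=\alpha_{n+1}F(\theta_{n-1},\xi_{n+1})$ and
\begin{align*}
R_{n+1}={}&\phi(\theta_{n+1})-\phi(\theta_n)-\nabla\phi(\theta_n)\tr(\theta_{n+1}-\theta_n)\\
&+\alpha_{n+1}\bigl[F(\theta_n,\xi_{n+1})-F(\theta_{n-1},\xi_{n+1})\bigr].
\end{align*}
Set $D^r_{n+1}=D_{n+1}\mathbf 1\{\jb{\theta_{n-1}}\le r\}$. For either form of exploration, $\xi_{n+1}$ is independent of $\cF_{n-1}$, so $\E[D^r_{n+1}\mid\cF_{n-1}]=0$. Since $D^r_{n+1}$ is $\cF_{n+1}$-measurable, the even-indexed terms form a martingale difference sequence, and so do the odd-indexed terms.

\begin{lemma}
\label{t:ode}
{\rm(i)} Let $B$ be a closed ball, and suppose that $\dot\phi<0$ on $B\cap\{\phi>b\}$. Then $\limsup_n\phi(\theta_n)\le b$ a.s.\ on the event that $\theta_n\in B$ for all large $n$.

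{\rm(ii)} If there is a Lipschitz function $U$ with $\dot U\ge c>0$ Lebesgue-a.e., then the gain destabilizes $\Gamma$.
\end{lemma}

\begin{proof}
We have $|D^r_{n+1}|\le C_r\alpha_{n+1}$, and $R_{n+1}=O(\alpha_n^2)$ along any bounded path. As $\sum\alpha_n^2<\infty$, the martingale convergence theorem shows that
\[
E_n=\phi(\theta_n)-\sum_{k<n}\alpha_{k+1}\dot\phi(\theta_k)
\]
has a finite limit a.s.\ on the event that the path is bounded.

(i) Fix $b'>b$. On the compact set $B\cap\{\phi\ge b'\}$, the function $\dot\phi$ is bounded above by a negative constant. Since $\sum\alpha_n=\infty$, it follows that $\phi(\theta_m)<b'$ infinitely often. Let $m\le n$ be the last such time, so that $m\to\infty$ with $n$. For large $n$,
\[
\phi(\theta_n)\le b'+\alpha_{m+1}|\dot\phi(\theta_m)|+|E_n-E_m|=b'+o(1).
\]

(ii) Fix a closed ball $B$. The field $\barf$ is uniformly continuous near $B$ and $\nabla U$ is bounded, so a sufficiently fine mollification $\phi$ of $U$ satisfies $\dot\phi\ge c/2$ on $B$. On almost every path that remains in $B$, convergence of $E_n$ would give $\phi(\theta_n)\to\infty$, which is impossible. Now take a sequence of balls exhausting $\R^d$.
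\end{proof}

\subsection{Large excursions}

The next result takes the place of the global Lipschitz condition.

\begin{proposition}
\label{t:tail}
Assume {\rm(A2)} and \eqref{e:gain}. Suppose that $V$ has a Lipschitz gradient, that $V(\theta)\ge c\jb\theta^2$ everywhere, and that $\dot V(\theta)<0$ for $\jb\theta\ge r_0$. Put $T(r)=1+h(r)^{1/\rho}$. There is a constant $C_2$ such that
\begin{equation}
\Prob\Bigl\{\sup_n\jb{\theta_n}>r\Bigr\}\le4\exp\Bigl(-\frac{(\log r)^2}{C_2T(r)}\Bigr)
\qquad\text{whenever }\ \log r\ge2\log\jb{\theta_0}+C_2T(r).
\label{e:tail}
\end{equation}
It does not depend on $\theta_0$, and depends on the gain only through $r_0$ and an upper bound on $\epsilon(0)$.

If in addition $\liminf_r h(r)/(\log r)^\rho=0$, then the gain stabilizes $\Gamma$, and
\begin{equation}
\limsup_nV(\theta_n)\le\max\{V(\theta):\dot V(\theta)\ge0\}\quad\text{a.s.}
\label{e:ult}
\end{equation}
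\end{proposition}

\begin{proof}
Fix $r$, and write $H=h(r)$, $T=T(r)$ and $\tau=\min\{n:\jb{\theta_n}>r\}$. By Lemma~\ref{t:basic}(iii) and monotonicity of $h$,
\begin{equation}
\|\theta_{n+1}-\theta_n\|\le C_1H\alpha_{n+1}\jb{\theta_n},\qquad n<\tau .
\label{e:step}
\end{equation}
Let $N=\lceil(2C_1H)^{1/\rho}\rceil$. Then $N\le CT$ and $H\le N^\rho/(2C_1)$. Consequently $C_1H\alpha_n\le\frac12$ for $n\ge N$, and
\begin{equation}
H\sum_{n=1}^N\alpha_n\le CHN^{1-\rho}\le CT,
\qquad
H^2\sum_{n\ge N}\alpha_n^2\le CH^2N^{1-2\rho}\le CT .
\label{e:sums}
\end{equation}

\emph{Up to time $N$.} The function $\jb\cdot$ is $1$-Lipschitz, so \eqref{e:step} and \eqref{e:sums} give
\begin{equation}
\log\jb{\theta_n}\le\log\jb{\theta_0}+CT,\qquad n\le\min\{N,\tau\}.
\label{e:early}
\end{equation}
If $C_2$ is large, the hypothesis in \eqref{e:tail} therefore implies $\tau>N$.

\emph{After time $N$.} Apply \eqref{e:decomp} with $\phi=\frac12\log V$. The assumptions on $V$ give
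\[
|\phi(\theta)-\log\jb\theta|\le C,\qquad\|\nabla\phi(\theta)\|\le C\jb\theta^{-1},\qquad\|\nabla^2\phi(\theta)\|\le C\jb\theta^{-2}\ \text{ a.e.}
\]
On the ball $\{\jb\theta\le r\}$ it follows that $|F|\le CH$, and that $\|\partial_\theta F\|\le CH/\jb\theta$ a.e.

Let $N\le n<\tau$. By \eqref{e:step}, along each of the segments $[\theta_{n-1},\theta_n]$ and $[\theta_n,\theta_{n+1}]$ the function $\jb\cdot$ is at least half its initial value. The first segment lies in the ball, by convexity. Hence $|R_{n+1}|\le CH^2\alpha_n^2$, and the sum of these terms is at most $CT$ by \eqref{e:sums}. Define
\[
M^*=\sup_{n\ge N}\Bigl|\sum_{k=N}^nD^r_{k+1}\Bigr|.
\]

Suppose that $\tau<\infty$. Let $m$ be the least integer in $[N,\tau]$ such that $\jb{\theta_n}\ge r_0$ for all $n$ with $m\le n<\tau$. Either $m=N$ and \eqref{e:early} applies, or $\jb{\theta_m}\le\frac32r_0$. Sum \eqref{e:decomp} over $m\le n<\tau$, where $\dot\phi(\theta_n)<0$, to obtain
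\[
\log r<\log\jb{\theta_\tau}\le\log\jb{\theta_0}+CT+2M^*.
\]
For large $C_2$ this forces $M^*\ge\frac14\log r$. One of the two martingales, with even or with odd indices, must then reach $\frac18\log r$ in supremum of absolute value. Their increments are bounded by $CH\alpha_{k+1}$, and the squares of these bounds sum to at most $CT$. The maximal Azuma--Hoeffding inequality yields \eqref{e:tail}.

Under the additional assumption there are $r_k\to\infty$ with $T(r_k)=o(\log r_k)$. Applying \eqref{e:tail} at $r_k$ shows that the path is a.s.\ bounded. The set $\{\dot V\ge0\}$ is compact and contains the minimizers of $V$. Lemma~\ref{t:ode}(i), with $\phi=V$ and a sequence of balls exhausting $\R^d$, gives \eqref{e:ult}. Since $V$ is coercive, the gain stabilizes $\Gamma$.
\end{proof}

The growth permitted by \eqref{e:early} does occur.

\begin{lemma}
\label{t:growth}
There are $c_0,a,p>0$, depending only on the exploration, with the following property. Let $\Gamma(\theta)=K\|\theta\|^2$ with $K>0$, let $\|\theta_0\|>1$, and let $\tau$ be the first $n\ge0$ at which the inequality
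\begin{equation}
\epsilon(\theta_n)\le c_0\min\{1,K\alpha_{n+1}\}\,\|\theta_n\|
\label{e:small}
\end{equation}
fails. Then, with probability at least $1-\|\theta_0\|^{-p/2}$,
\begin{equation}
\log\|\theta_n\|\ge\tfrac12\log\|\theta_0\|+an\qquad\text{for every finite } n\le\tau .
\label{e:grow}
\end{equation}
\end{lemma}

\begin{proof}
For $n<\tau$ put $e=\theta_n/\|\theta_n\|$, $\gamma=\epsilon(\theta_n)/\|\theta_n\|\le c_0$ and $s=K\alpha_{n+1}/\gamma\ge1/c_0$. The recursion gives
\[
Z:=\frac{\|\theta_{n+1}\|}{\|\theta_n\|}=\|e-sJ(\xi_{n+1})\|,\qquad J(z):=z\,\|e+\gamma z\|^2 .
\]
Fix a ball centered at the origin that contains the support of $\xi$. If $c_0$ is small then $\|\partial J-I\|\le\frac12$ on this ball, so that $\|J(z)-J(z')\|\ge\frac12\|z-z'\|$ there.

Suppose first that $W_n$ has finite support, and let $q_0<1$ be the mass of its largest atom. The event $\xi_{n+1}=0$ has conditional probability at most $q_0$ given $\cF_n$, and on this event $Z=1$. Off this event $Z\ge cs-1$. So $\E[Z^{-1}\mid\cF_n]\le q_0+(cs-1)^{-1}$ for small $c_0$, and we take $p=1$.

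In the other case of (A3), the values of $\xi_{n+1}$ for which $Z\le st$ form a set of diameter at most $4t$. Hence $\Prob\{Z/s\le t\mid\cF_n\}\le Ct^\beta$ for all $t>0$. With $p=\beta/2$, integration gives $\E[Z^{-p}\mid\cF_n]\le Cs^{-p}$.

In both cases a small $c_0$ ensures that $\E[Z^{-p}\mid\cF_n]\le\exp(-pa)$ for some $a>0$. The process $\exp(pan)\|\theta_n\|^{-p}$, stopped at $\tau$, is thus a nonnegative supermartingale. By the maximal inequality, the probability that it ever exceeds $\|\theta_0\|^{-p/2}$ is at most $\|\theta_0\|^{-p/2}$.
\end{proof}

\subsection{Instability of the mean flow}

Two constructions are needed, and they share the following setup. For orthonormal $u,v\in\R^d$, define
\[
(x,y)=(u\tr\Sigma^{-1/2}\theta,\ v\tr\Sigma^{-1/2}\theta),
\qquad
(X,Y)=(u\tr\Sigma^{-1/2}\xi,\ v\tr\Sigma^{-1/2}\xi).
\]
The pair $(X,Y)$ is bounded and symmetric, with identity covariance.

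Let $G\colon\R^2\to[0,\infty)$ be convex and positively homogeneous of degree two, with Lipschitz gradient. Given $\mu,\eb\in(0,1]$, let $\tilde G$ be the convolution of $G$ with an even $C^\infty$ probability density supported in the disc of radius $\sqrt{\mu\eb}$. Then $|\tilde G-G|\le C\mu\eb$, and $\tilde G$ is convex with bounded second and third derivatives. The objective
\begin{equation}
\Gamma(\theta)=\tilde G(x,y)+\tfrac12\mu\|\theta\|^2
\label{e:obj}
\end{equation}
belongs to $\cG_\kappa$ with $\kappa=C/\mu$.

Suppose that $\epsilon=\epsilon(\theta)\ge\eb\jb\theta$, and put $s=x/\epsilon$ and $t=y/\epsilon$. The quadratic term contributes $-\mu\Sigma\theta$ to $\barf$, by symmetry of $\xi$. Replacing $\tilde G$ by $G$ changes $\barf$ by $O(\mu\eb/\epsilon)$. Homogeneity therefore gives
\begin{equation}
\barf(\theta)/\epsilon=-\E[\xi\,G(s+X,t+Y)]+O(\mu/\eb).
\label{e:field}
\end{equation}
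In particular $\dot x/\epsilon=P+O(\mu/\eb)$ and $\dot y/\epsilon=Q+O(\mu/\eb)$, where
\[
P=-\E[X\,G(s+X,t+Y)],\qquad Q=-\E[Y\,G(s+X,t+Y)].
\]
The constants here depend only on the law of $\xi$ and on a Lipschitz bound for $\nabla G$.

\begin{proposition}
\label{t:wedge}
There is $C$, depending only on the law of $\xi$, with the following property. For each $\eb\in(0,1]$ there is $\Gamma\in\cG_{C/\eb^2}$ such that every locally Lipschitz gain satisfying $\epsilon(\theta)\ge\eb\jb\theta$ destabilizes every positive multiple of $\Gamma$.
\end{proposition}

\begin{proof}
Choose $u$ and $v$ so that each makes an angle $\pi/4$ with some nonzero point in the support of $\Sigma^{-1/2}\xi$. Then $m:=\E[X^2|Y|]>0$. For $w_0\in(0,1]$ to be chosen, set
\[
\eta=\frac{w_0\eb}{1+\|\Sigma^{-1/2}\|},\qquad
\Psi(y,w)=(y-w)_+^2+(-y-w)_+^2,\qquad
G(x,y)=\Psi(y,\eta x).
\]
Then $\eta\le w_0$, and $w:=\eta s$ satisfies $|w|\le w_0$. The function $\Psi$ is even in $y$, its gradient is Lipschitz, and
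\[
|\partial_y\Psi(y,w)-2y|\le4|w|,\qquad\bigl|\partial_w\Psi(y,w)+2|y|\bigr|\le4|w|.
\]
Expanding first in the second argument, and then in the first, we obtain
\begin{align*}
G(s+X,t+Y)&=\Psi(t+Y,w)+\eta X\,\partial_w\Psi(t+Y,w)+O(\eta^2)\\
&=\Psi(Y,w)+t^2+2tY-2\eta X|Y|+O\bigl(w_0(|t|+\eta)\bigr),
\end{align*}
uniformly in $\theta$. The term $\Psi(Y,w)+t^2$ is an even function of $(X,Y)$, so it contributes to neither $P$ nor $Q$. Hence there is $C_3$, depending only on the law of $\xi$, such that
\[
P\ge2m\eta-C_3w_0(|t|+\eta),\qquad|Q+2t|\le C_3(\eta+w_0|t|).
\]
Let $k=m/(2C_3)$, and choose $w_0$ so that $C_3w_0\le\min\{m/2,k,1\}$. For $U=x-k|y|$ and $y\ne0$,
\begin{align*}
\dot U/\epsilon&\ge2m\eta-C_3w_0(|t|+\eta)+k\bigl(2|t|-C_3\eta-C_3w_0|t|\bigr)-C\mu/\eb\\
&\ge m\eta-C\mu/\eb .
\end{align*}
Since $\eta$ is a fixed multiple of $\eb$, the choice $\mu=c\eb^2$ with $c$ small gives $\dot U\ge\frac12m\eta\eb$ a.e. Multiplication of $\Gamma$ by a positive constant multiplies $\barf$ by the same constant. Lemma~\ref{t:ode}(ii) completes the proof.
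\end{proof}

\noindent\textit{Remark.}
Both gains of \cite{LM25} are covered, for every value of $\eb$. The first, $\eb(1+\|\theta-\theta^{\mathsf{ctr}}\|^2/\sigma_p^2)^{1/2}$, is bounded below by a multiple of $\jb\theta$. The second is $\eb(1+\Gamma(\theta)-\Gamma^-)^{1/2}$, where $\Gamma^-$ is a lower bound for $\Gamma$. Take the objective constructed above for the slope $\min\{\eb,1\}$, and multiply it by $2/\mu$. Then $\Gamma(\theta)\ge\|\theta\|^2$, so with $\Gamma^-=0$ this gain is at least $\eb\jb\theta$.

\smallbreak
If the probes are not elliptical, a valley with parallel walls of unequal steepness already produces a drift.

\begin{proposition}
\label{t:valley}
Suppose that the probes are not elliptical. There are $C$ and $\epsilon_0\in(0,1]$, depending only on the law of $\xi$, such that for each $\eb\le\epsilon_0$ the gain \eqref{e:linear} destabilizes some $\Gamma\in\cG_{C/\eb}$.
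\end{proposition}

\begin{proof}
Put $g(t)=\E[X(t+Y)_+^2]$. We claim that $g\not\equiv0$ for some orthonormal pair $u,v$. The third distributional derivative of $g$ is the signed measure $A\mapsto2\E[X\mathbf 1\{-Y\in A\}]$. So $g\equiv0$ implies that $\E[X\exp(i\omega Y)]=0$ for all real $\omega$. Equivalently $u\tr\nabla\varphi(\omega v)=0$, where $\varphi$ is the characteristic function of $\Sigma^{-1/2}\xi$. If this held for every pair, then $\varphi$ would be constant on each sphere about the origin, and the probes would be elliptical. This proves the claim.

Fix such a pair, and $t_0\ne0$ with $g(t_0)\ne0$. After replacing $u$ by $-u$ if necessary, $p_0:=2t_0g(t_0)>0$. Write $z_-=(-z)_+$. The identities $\E[X(t+Y)^2]=0$ and $\E[Y(t+Y)^2]=2t$ follow from symmetry. The first gives $\E[X(t_0+Y)_-^2]=-g(t_0)\neq0$, so $t_0+Y$ takes both signs with positive probability. Define
\[
a_+=\E[Y(t_0+Y)_+^2],\qquad a_-=-\E[Y(t_0+Y)_-^2].
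\]
Each is the covariance of $Y$ with a nondecreasing function of $Y$ that is not a.s.\ constant, so each is positive. The second identity gives $a_+-a_-=2t_0$.

Take $G(x,y)=\psi(y):=a_-y_+^2+a_+y_-^2$. Then $P$ and $Q$ depend on $t$ alone, and
\[
P(t_0)=(a_+-a_-)g(t_0)=p_0,\qquad Q(t_0)=-a_-a_++a_+a_-=0 .
\]
The map $t\mapsto\E[\xi\psi(t+Y)]$ is Lipschitz, since its derivative equals $\E[\xi\{\psi'(t+Y)-\psi'(t)\}]$. The same formula gives $Q'(t)\le-c_1$, with $c_1=2\min\{a_+,a_-\}$. Writing $\Delta=|t-t_0|$, we conclude that
\[
P\ge p_0-C_4\Delta,\qquad-\operatorname{sign}(t-t_0)\,Q\ge c_1\Delta,\qquad|t_0\dot\epsilon|/\epsilon\le C_4\eb(1+\Delta).
\]
The last bound holds for $\mu\le\eb$, by \eqref{e:field} and $\|\nabla\epsilon\|\le\eb$.

Let $k=2C_4/c_1$ and $U=x-k|y-t_0\epsilon(\theta)|$. This function is Lipschitz. The set $\{t=t_0\}$ is null, as the zero set of a nonzero real analytic function. Off this set,
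\[
\dot U/\epsilon\ge p_0-C_4\Delta+k\bigl[c_1\Delta-C_4\eb(1+\Delta)\bigr]-C\mu/\eb .
\]
Choose $\epsilon_0$ so that $C_4\epsilon_0\le c_1/2$ and $kC_4\epsilon_0\le p_0/4$, and take $\mu=c\eb$ with $c$ small. Then $\dot U\ge\frac12p_0\eb$ a.e., and Lemma~\ref{t:ode}(ii) applies.
\end{proof}

\subsection{Proofs of the main results}
\label{s:proofs}

\begin{proof}[Proof of Prop.~\ref{t:window}]
Suppose that (c) and (A2) hold. Then $\epsilon(\theta)=o(\|\theta\|)$, so the set $S$ of Lemma~\ref{t:basic} is compact. By parts (i) and (ii) of that lemma, Prop.~\ref{t:tail} applies with $V=1+\Gamma-\inf\Gamma$. This proves (a). Clearly (a) implies (b). Since $h$ is monotone, the implication from (b) to (c) follows from (i) and (ii).

For (i), apply Prop.~\ref{t:wedge} with $\eb=\min\{1,1/\sup h\}$.

For (ii), let $c_h>0$ be such that $h(r)\ge c_h(\log r)^\rho$ for all large $r$. Suppose that
\begin{equation}
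Kc_h\ge\frac{2}{c_0a^\rho\min\{\alpha_0,1\}},
\label{e:K}
\end{equation}
with the constants of Lemma~\ref{t:growth}. If $\|\theta_0\|$ is large, then on the event \eqref{e:grow} we have, for every finite $n\le\tau$,
\[
\frac{\epsilon(\theta_n)}{\|\theta_n\|}\le\frac{2}{h(\jb{\theta_n})}
\le\frac{2}{c_h(\frac12\log\|\theta_0\|+an)^\rho}
\le\min\Bigl\{c_0,\ \frac{2}{c_ha^\rho(n+1)^\rho}\Bigr\}.
\]
By \eqref{e:K} and the bound $\alpha_{n+1}\ge\min\{\alpha_0,1\}(n+1)^{-\rho}$, this implies \eqref{e:small}. A finite value of $\tau$ would thus contradict its definition. Hence $\tau=\infty$ and $\|\theta_n\|\to\infty$ on this event, whose probability is at least $1-\|\theta_0\|^{-p/2}$. If the limit inferior is infinite, then $c_h$ can be chosen to satisfy \eqref{e:K} for any given $K>0$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{t:conv}]
(i) The function $h(r)=\sqrt{1+\log r}/\eb$ satisfies \eqref{e:gain} and \eqref{e:window}, and $T(r)=o(\log r)$ because $\rho>1/2$. The preceding proof shows that the gain stabilizes $\Gamma$, and that \eqref{e:tail} holds for all large $r$. This bound decays faster than any power of $r$.

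(ii) We have
\[
\barf(\theta)=-\E\Bigl[\xi\xi\tr\int_0^1\nabla\Gamma(\theta+t\epsilon(\theta)\xi)\,dt\Bigr].
\]
The right side is $C^1$ in $(\theta,\eb)\in\R^d\times\R$, and equals $-\Sigma\nabla\Gamma(\theta)$ at $\eb=0$. The implicit function theorem provides a root $\theta^*$ that tends to $\topt$ as $\eb\to0$. By continuity of the Jacobian, there are $c>0$ and a closed ball $B$ centered at $\topt$ such that, for all small $\eb$,
\begin{equation}
(\theta-\theta^*)\tr\Sigma^{-1}\barf(\theta)\le-c\|\theta-\theta^*\|^2,\qquad\theta\in B .
\label{e:local}
\end{equation}
Symmetry of $\xi$ and the Lipschitz Hessian give $\barf(\topt)=O(\eb^2)$. The bias bound follows on taking $\theta=\topt$ in \eqref{e:local}.

As $\eb\downarrow0$ the compact sets $S$ decrease to $\{\topt\}$, and hence so do the sets $\{\Gamma\le\max_S\Gamma\}$. For small $\eb$, the bound \eqref{e:ult} therefore shows that a.s.\ $\theta_n\in B$ for all large $n$. Lemma~\ref{t:ode}(i), with $\phi(\theta)=(\theta-\theta^*)\tr\Sigma^{-1}(\theta-\theta^*)$ and $b=0$, gives $\theta_n\to\theta^*$ a.s. Convergence in $L_q$ follows from (i) by dominated convergence.
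\end{proof}

\begin{proof}[Proof of Prop.~\ref{t:slope}]
(i) Here $h$ is constant, so it suffices to find a function $V$ as in Prop.~\ref{t:tail}. Write $\tilde\theta=\theta-\topt$. For $\Gamma\in\cG_\kappa$ we have $\|\nabla\Gamma(\theta)\|\ge\mu\|\tilde\theta\|$, and we may take $L=\kappa\mu$. The set $S$ is thus compact if $\eb<2\lambda/(\kappa m_3)$, and $V=1+\Gamma-\inf\Gamma$ settles the case $\nu=1$.

For elliptical probes, write $\xi=\Sigma^{1/2}R\omega$, with $\omega$ uniform on the unit sphere and independent of $R\ge0$. Note that $\E[R^2]=d$. Let $\omega'$ be uniform on the unit ball and independent of $R$. The divergence theorem gives
\[
\barf(\theta)=-\Sigma\,\E\Bigl[\frac{R^2}{d}\nabla\Gamma(\theta+\epsilon\Sigma^{1/2}R\omega')\Bigr]
=-\Sigma\,\E[\nabla\Gamma(\theta+\epsilon Z)],
\]
where $\epsilon=\epsilon(\theta)$, and $Z$ has the law of $\Sigma^{1/2}R\omega'$ reweighted by $R^2/d$. It is bounded and has mean zero. Take $V=1+\frac12\tilde\theta\tr\Sigma^{-1}\tilde\theta$. By convexity,
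\[
\dot V=-\E[\tilde\theta\tr\nabla\Gamma(\theta+\epsilon Z)]
\le\E[\Gamma(\topt+\epsilon Z)]-\E[\Gamma(\theta+\epsilon Z)].
\]
The first expectation is at most $\Gamma(\topt)+\frac12\kappa\mu\epsilon^2\E\|Z\|^2$. By Jensen's inequality the second is at least $\Gamma(\theta)\ge\Gamma(\topt)+\frac12\mu\|\tilde\theta\|^2$. So $\dot V<0$ outside a compact set if $\kappa\eb^2\,\E\|Z\|^2<1$, which settles the case $\nu=1/2$.

(ii) The classes $\cG_\kappa$ increase with $\kappa$. For elliptical probes, apply Prop.~\ref{t:wedge} with the slope $\min\{\eb,1\}$. For other probes, apply Prop.~\ref{t:valley} if $\eb\le\epsilon_0$, and Prop.~\ref{t:wedge} with the slope $\epsilon_0$ if $\eb>\epsilon_0$. In every case the condition number of the resulting objective is at most $\max\{C'\eb^{-1/\nu},\kappa_0\}$, for constants $C',\kappa_0$ that depend only on the law of $\xi$. This is at most $\kappa$ when $\kappa\ge\kappa_0$ and $\eb\ge(C'/\kappa)^\nu$.
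\end{proof}

\begin{proof}[Proof of Prop.~\ref{t:peak}]
Here $\barf(\theta)=-2\Sigma\theta$. Prop.~\ref{t:tail} applies with $V=\jb\theta^2$, $r_0=2$ and $T=1+\eb^{-1/\rho}$, and $C_2$ is uniform over $\eb\le1$. Taking $\log r=2C_2\eb^{-1/\rho}$ shows that the upper bound holds with probability tending to one.

For the lower bound, let $2\eb\le c_0$ and consider the event \eqref{e:grow} with $K=1$. On this event $\|\theta_n\|\ge1$ for every finite $n\le\tau$, and hence $\epsilon(\theta_n)\le2\eb\|\theta_n\|$. If $\tau$ is finite, the failure of \eqref{e:small} then requires $c_0\alpha_{\tau+1}<2\eb$. Thus $\tau\ge c\eb^{-1/\rho}$ for small $\eb$, and \eqref{e:grow} gives $\log\sup_n\|\theta_n\|\ge ac\,\eb^{-1/\rho}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMZ26} S.~Agrawal, S.~T. Maguluri, and M.~Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

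\bibitem{AV11} C.~Andrieu and M.~Vihola. Markovian stochastic approximation with expanding projections. arXiv:1111.5421, 2011.

\bibitem{BM11} F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{BCDKM25} V.~Borkar, S.~Chen, A.~Devraj, I.~Kontoyiannis, and S.~Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. \emph{Ann. Appl. Probab.}, 35(2):936--982, 2025.

\bibitem{BM00} V.~S. Borkar and S.~P. Meyn. The ODE method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.}, 38(2):447--469, 2000.

\bibitem{eat86} M.~L. Eaton. A characterization of spherical distributions. \emph{J. Multivariate Anal.}, 20:272--276, 1986.

\bibitem{FZ05} S.~Fang and T.~Zhang. A study of a class of stochastic differential equations with non-Lipschitzian coefficients. \emph{Probab. Theory Related Fields}, 132:356--390, 2005.

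\bibitem{FKM05} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2005.

\bibitem{HJK11} M.~Hutzenthaler, A.~Jentzen, and P.~E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A}, 467:1563--1576, 2011.

\bibitem{kam10} S.~Kamal. Stabilization of stochastic approximation by step size adaptation. arXiv:1007.4689, 2010.

\bibitem{KW52} J.~Kiefer and J.~Wolfowitz. Stochastic estimation of the maximum of a regression function. \emph{Ann. Math. Statist.}, 23(3):462--466, 1952.

\bibitem{LM23} C.~K. Lauand and S.~Meyn. Quasi-stochastic approximation: Design principles with applications to extremum seeking control. \emph{IEEE Control Systems Magazine}, 43(5):111--136, 2023.

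\bibitem{LM25} C.~K. Lauand and S.~Meyn. Global convergence and acceleration for single observation gradient free optimization. arXiv:2509.04424, 2025.

\bibitem{LM26} C.~K. Lauand and S.~Meyn. Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing. arXiv:2612.16645, 2026.

\bibitem{spa92} J.~C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 37(3):332--341, 1992.

\bibitem{spa97} J.~C. Spall. A one-measurement form of simultaneous perturbation stochastic approximation. \emph{Automatica}, 33(1):109--112, 1997.

\bibitem{flat25} L.~Zhang, B.~Li, K.~K. Thekumparampil, S.~Oh, M.~Muehlebach, and N.~He. Zeroth-order optimization finds flat minima. arXiv preprint, 2025.

\end{thebibliography}

\end{document}
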